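\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\setlist[enumerate]{label=(\roman*)}

\title{Domain of Attraction Estimation Is Arbitrarily Slow at Almost Every Parameter of Locally Generic Families with Four or More States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel approximation of the Zubov--Koopman operator recovers the Zubov function of a smooth system at a polynomial rate. This paper shows that no rate need hold for the domain of attraction (DOA) itself, even after exceptional systems and parameters are discarded. For every state dimension $d\geq4$ and every finite $r\geq 1$, we construct an open set of families of $C^\infty$ vector fields, with $C^r$ dependence on a parameter, that has the following property. Prescribe any convergence rate. For a Baire-generic family in the set, every estimator based on snapshots with Gaussian noise misses that rate in misclassified volume, along a subsequence of sample sizes, at Lebesgue-almost every parameter value. The estimator may sample adaptively and may know the model up to one scalar. Superlevel sets of the exact Zubov function, at prescribed thresholds, fail in the same way. In contrast, suppose that the parameter can be modulated as a sampled input and that the linearization along trajectories is controllable. Then, for almost every small input bound, the null-controllable set lies between two data-driven sets whose volume gap is at most proportional to the one-step model error.
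\end{abstract}

\section{Introduction}
The domain of attraction (DOA) of a stable equilibrium determines which disturbances a nonlinear system survives. Zubov \cite{zubov} described it through a function that, in the normalization used here, is positive exactly on the DOA. This description underlies sum-of-squares methods \cite{jonespeet}, neural network methods \cite{liupinn}, and the Zubov--Koopman operator of Meng, Zhou and Liu \cite{meng}. For known polynomial dynamics, semidefinite hierarchies give inner approximations that converge in volume \cite{khj,jonespeet}.

For unknown dynamics, Tang \cite{tang} learns the Zubov--Koopman operator from snapshots by kernel regression. Under a sufficiently large cost, he proves that the estimated Zubov function converges at a polynomial rate, with no hypothesis on the boundary of the DOA. The object one wants, however, is the set, and the experiments of \cite{tang} are scored by the fraction of misclassified states. A bound on the function does not bound this fraction, because the function may be tiny on much of the DOA. This leaves the question of \emph{how fast the DOA itself can be learned}.

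Bad examples are to be expected. Fractal basin boundaries obstruct prediction \cite{gmoy}, basins can be noncomputable \cite{gracazhong}, and every classification rule converges arbitrarily slowly on some distribution \cite{devroye}. Recent work gives minimax lower bounds for sampling-based reachability \cite{liureach} and impossibility results for Koopman spectra \cite{boulle}. These results leave room for a natural hope: degenerate dynamics occur at bifurcations, so a generic model should admit a polynomial rate for almost all values of its parameters. We disprove this in every dimension $d\geq4$, for finitely smooth parameter dependence, and for any rate in place of a polynomial one.

The closest earlier result is from bifurcation theory. Extending Newhouse's theorem \cite{newhouse}, Berger \cite{berger16,berger17} found open sets of families whose generic member has infinitely many sinks at every parameter. We use his mechanism, the parablender, which is a parametric version of the blender of Bonatti and D\'iaz \cite{bd}. We use it in the jet formulation of \cite{bcp,br}, together with the quadratic rescaling of a homoclinic tangency \cite{pt}. Coexisting sinks alone say nothing about estimating the DOA of a \emph{fixed} equilibrium. For that purpose we place saddle-node bifurcations on the boundary of this DOA, a configuration studied in \cite{noy}, and prove that a definite volume changes sides when they are crossed.

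\paragraph{Technical contributions.}
\begin{enumerate}
\item For $d\geq4$ and finite $r$, we construct an open set of $C^r$ families of $C^\infty$ systems. For any prescribed modulus of continuity, the DOA of a generic family in this set violates that modulus, as a function of the parameter, on parameter sets of nearly full measure (Theorem \ref{th:rough}).
\item For any prescribed rate and a generic family in this set, every estimator based on noisy snapshots misses the rate along a subsequence, at almost every parameter. The same holds for superlevel sets of the exact Zubov function at prescribed thresholds (Theorem \ref{th:norate}).
\item For null-controllable sets, whose estimation is proposed as a further problem in \cite{tang}, the obstruction disappears. Under linearized controllability and for almost every small input bound, certified inner and outer estimates converge as fast as the learned one-step map (Theorem \ref{th:control}). The controllability condition holds for the generic families above, at almost every parameter and for short sampling intervals (Proposition \ref{prop:generic}).
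\end{enumerate}

\paragraph{Organization and notation.}
Section \ref{sec:prelim} sets up the problem, Section \ref{sec:family} constructs the families, and Section \ref{sec:learning} derives the learning results. Section \ref{sec:conclusions} concludes. The proofs are in the Appendix. We write $\vol$ for Lebesgue measure in any dimension, $\sd$ for symmetric difference, $S_g^t$ for the flow of a vector field $g$, and $\mathsf e$ for the first coordinate vector of $\mR^m$. Superscripts such as $F^\xi$ denote components of a map.

\section{Preliminaries}\label{sec:prelim}
\subsection{Families of Systems}
Let $\mbb X$ be the closed unit ball of $\mR^d$ and $\mbb P=[0,1]^m$. Fix integers $m,r\geq1$ and consider
\[
\dot x=f(x,a)=f_a(x),\qquad x\in\mbb X,\quad a\in\mbb P .
\]

\begin{definition}[Generic family]
$\mc F^r$ is the Fr\'echet space of maps $f:\mbb X\times\mbb P\to\mR^d$ with $f(0,a)=0$ whose derivatives $\partial_x^\alpha\partial_a^{\alpha'}f$ are continuous for all $\alpha$ and all $|\alpha'|\leq r$. Its topology is that of uniform convergence of each of these derivatives. A property is \emph{generic} in an open set $\mc U\subset\mc F^r$ if it holds on a countable intersection of open dense subsets of $\mc U$.
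\end{definition}

\begin{assumption}[Stable origin]\label{as:trap}
For a fixed $r_0\in(0,1)$, the vector field $g$ satisfies $x^\top g(x)\leq-|x|^2/2$ on $\mbb O=\{|x|<r_0\}$, and $x^\top g(x)<0$ on $\partial\mbb X$.
\end{assumption}

\begin{definition}[Domain of attraction]
For such a field, $\mbb A(g)=\{x\in\mbb X:S_g^t(x)\to0\}$, and $\mbb A_a=\mbb A(f_a)$. We let $\mbb D(g)$ be the set of $x$ such that $x'\notin\mbb A(g')$ for all $x'$ near $x$ and all $g'$ that are $C^1$-near $g$.
\end{definition}

A state lies in $\mbb A(g)$ exactly when its orbit enters $\mbb O$. Hence $x\in\mbb A(g)$ and $x\in\mbb D(g)$ are both open conditions on $(x,g)$.

\subsection{Zubov Function and Snapshot Estimators}
A \emph{cost} is a continuous function $\omega$ on $\mbb X$ that vanishes at $0$ and is positive elsewhere. The associated Zubov function is
\[
\zeta_a(x)=\exp\Big(-\int_0^\infty\omega(S_{f_a}^t(x))\,\mathrm dt\Big).
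\]

\begin{definition}[Snapshot estimator]\label{def:estimator}
Fix horizons $T_n\geq1$ and noise levels $\sigma_n\in(0,1]$. An estimator with budget $n$ chooses $x_i\in\mbb X$ and $t_i\in[0,T_n]$ for $i=1,\dots,n$, possibly at random and depending on earlier observations. It observes $S_{f_a}^{t_i}(x_i)$ with independent additive $N(0,\sigma_n^2I)$ noise. It returns a set $\widehat{\mbb A}_n\subset\mbb X$ whose indicator is jointly measurable in the state and the data. It may know the family $f$, but not $a$.
\end{definition}

The horizons may grow, and the noise may vanish, at any prescribed speed.

\subsection{Linearization with Parameters}
Besides textbook results, we use the following form of Sternberg's theorem \cite{iy}. Numbers $\lambda_1,\dots,\lambda_k$ are \emph{nonresonant} if $\lambda_i\neq\prod_j\lambda_j^{\alpha_j}$ for all $i$ and all multi-indices with $|\alpha|\geq2$.

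\begin{lemma}[Finitely smooth linearization]\label{lem:sternberg}
Suppose that a $C^\infty$ family of local diffeomorphisms has, at $a=a_0$, a hyperbolic fixed point with nonresonant multipliers. For every finite $K$ there are coordinates near that point, jointly $C^K$ in the point and in $a$ near $a_0$, in which all maps of the family are linear.
\end{lemma}

\section{The Domain of Attraction in a Generic Family}\label{sec:family}
Throughout this section $d\geq4$.

\subsection{A Model Family}
We first prescribe a return map on $\mR^{d-1}$, with coordinates $z=(\xi,\eta)$, where $\xi\in\mR$ and $\eta=(\eta_1,\eta')\in\mR\times\mR^{d-3}$.

The \emph{jet} of a function at $a_0$ is the vector of its Taylor coefficients of order at most $r$, measured in the maximum norm. Put $\beta=\frac14\binom{m+r}{r}^{-1}$. A polynomial of degree at most $r$ whose jet at some point of $\mbb P$ has norm at most $\beta$ is bounded by $1/4$ on $\mbb P$. By compactness, we can choose finitely many such polynomials $\pi_1,\dots,\pi_N$ so that, at every $a_0\in\mbb P$,
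\begin{equation}\label{eq:cover}
\text{every jet of norm at most $\beta$ is within $\beta/16$ of the jet of some $\pi_i$.}
\end{equation}

Choose distinct numbers $c_i\in[0,1]$ for $i\in\{0,1,\dots,N,*\}$, with $c_0=0$. Choose $\Lambda\geq16$ so large that the intervals $\mbb I_i=[c_i-3/\Lambda,c_i+3/\Lambda]$ are disjoint. Let $D$ be a diagonal matrix with distinct entries in $(0,\Lambda^{-4})$. On the boxes $\mbb Q_i=\mbb I_i\times[-3,3]^{d-2}$, define
\begin{equation}\label{eq:model}
\begin{aligned}
F_0(z)&=(\Lambda\xi,\ D\eta),\\
F_i(z)&=\big(\Lambda(\xi-c_i),\ \eta_1/4+\pi_i(a),\ \eta'/\Lambda+c_i\big),\qquad 1\leq i\leq N,\\
F_*(z)&=\big((\xi-c_*)^2+\eta_1,\ c_*-\xi,\ \eta'/\Lambda+c_*\big).
\end{aligned}
\end{equation}
The last constants are added to every component of $\eta'$. These maps are orientation-preserving embeddings, and their images are separated by the coordinate $\eta'$. The map $F_0$ is a strongly dissipative saddle, $F_*$ is a fold, and $F_1,\dots,F_N$ form the parablender.

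\begin{lemma}[Realization by a flow]\label{lem:flow}
There are a $C^\infty$ family $f^0$, equal to $-x$ near $0$ and near $\partial\mbb X$, and a cross-section $\Sigma\subset\operatorname{int}\mbb X\setminus\{0\}$, identified with a large closed ball of $\mR^{d-1}$, such that for all $a$:
\begin{enumerate}
\item the first-return map of $f_a^0$ on $\mbb Q_i$ is $F_i$;
\item the point $(\xi,\eta)=(2,0)$ lies in $\mbb A(f_a^0)$.
\end{enumerate}
There are also smooth fields $b,b_1,\dots,b_{d-1}$, vanishing near $0$, $\partial\mbb X$ and $\Sigma$, such that for small $\mu$ and $\kappa$:
\begin{enumerate}[resume]
\item adding $\mu b$ adds $\mu$ to $F_*^\xi$, and the support of $b$ misses the orbit segments defining the other $F_i$;
\item adding $\sum_j\kappa_jb_j$ multiplies the $j$-th multiplier of $F_0$ at $0$ by $\mathrm e^{\kappa_j}$.
\end{enumerate}
\end{lemma}

Let $\mc U$ be a small open neighborhood of $f^0$ in $\mc F^r$. For $f\in\mc U$ and small $\mu$, the field $f_a+\mu b$ satisfies Assumption \ref{as:trap}, and its DOA contains a fixed neighborhood of $(2,0)$. Its return maps on the boxes, still denoted by $F_i$, are close to those of $f_a^0+\mu b$. Only $F_*$ depends on $\mu$.

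When we compare with the model, ``close'' and ``small'' refer to finitely many derivatives, of order at most $r$ in $a$, and are achieved by shrinking $\mc U$. This is done finitely many times, with choices depending only on the model.

\subsection{Tangencies That Are Flat in the Parameter}
A \emph{word} is a sequence $w=(w_1,w_2,\dots)$ in $\{0,\dots,N\}$. Words carry the product topology.

\begin{lemma}[Invariant manifolds]\label{lem:manifolds}
Let $f\in\mc U$ be $C^\infty$ in $(x,a)$.
\begin{enumerate}
\item For every word $w$ and $|\xi|\leq2$, there is a unique sequence $(z_j)_{j\geq0}$ such that $z_0$ has first coordinate $\xi$ and, for $j\geq1$, $z_j\in\mbb Q_{w_j}$ and $F_{w_j}(z_j)=z_{j-1}$. Write $z_0=(\xi,\gamma_w(\xi,a))$.
\item The function $\gamma_w$ is $C^\infty$ and depends continuously on $w$ in the $C^\infty$ topology. Uniformly in $w$, it is close to its model counterpart, which is independent of $\xi$. If $w$ ends in zeros, then $z_j$ converges uniformly to the saddle of $F_0$.
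\item The local stable manifold of this saddle is the graph $\xi=\varsigma(\eta,a)$ of a small $C^\infty$ function on $[-2,2]^{d-2}\times\mbb P$.
\end{enumerate}
\end{lemma}

The displacement from the stable manifold after the fold is
\[
h(z,a,\mu)=F_*^\xi(z)-\varsigma(F_*^\eta(z),a).
\]
It is close to $(\xi-c_*)^2+\eta_1+\mu$. Along an unstable curve it becomes $H_w(\xi,a,\mu)=h(\xi,\gamma_w(\xi,a),a,\mu)$, and Lemma \ref{lem:manifolds} gives
\begin{equation}\label{eq:signs}
\partial_\xi^2H_w>0,\qquad\partial_\mu H_w>0 .
\end{equation}
A \emph{tangency} is a solution of $H_w=\partial_\xi H_w=0$ with $\xi\in\operatorname{int}\mbb I_*$. By \eqref{eq:signs}, the Jacobian of these two equations in $(\xi,\mu)$ is invertible at every tangency.

The next lemma is the parablender property of \cite{berger16,berger17,br}. We prove it for our model.

\begin{lemma}[Flat tangency]\label{lem:flat}
Let $f\in\mc U$ be $C^\infty$ and $a_0\in\operatorname{int}\mbb P$. For some word $w$, there is a $C^\infty$ branch of tangencies $(\xi^0(a),a,\mu^0(a))$, defined near $a_0$, with $\mu^0(a)=O(|a-a_0|^{r+1})$.
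\end{lemma}

\subsection{Jumps of the Domain of Attraction}
Call $a_0$ nonresonant if the saddle of $F_0$ has nonresonant multipliers there. The following proposition is the main step.

\begin{proposition}[Jump across a graph of parameters]\label{prop:jump}
In Lemma \ref{lem:flat}, suppose that $a_0$ is nonresonant, and let $\mbb B$ be any sufficiently small closed ball centered at $a_0$. Every $C^r(\mbb B)$-neighborhood of $\mu^0$ contains a function $\mu^*$ with the following property. There are constants $v,\iota>0$ and compact sets $\mbb E_a\subset\mbb X$, depending continuously on $a$ in the volume of the symmetric difference, such that for all $a\in\mbb B$:
\begin{enumerate}
\item if $\mu^*(a)-\iota<\mu<\mu^*(a)$, then $\mbb E_a\subset\mbb D(f_a+\mu b)$;
\item if $\mu^*(a)<\mu<\mu^*(a)+\iota$, then $\vol(\mbb E_a\cap\mbb A(f_a+\mu b))\geq v$.
\end{enumerate}
\end{proposition}

The volume $v$ may be tiny, but it does not shrink as $\mu\to\mu^*(a)$. Since $\mu^0$ is flat, a $C^r$-small change moves the family onto the graph of $\mu^*$ over most of $\mbb B$. A further change makes it oscillate across the graph at an arbitrarily fine scale, chosen \emph{after} $v$. This gives the following theorem.

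\begin{theorem}[No modulus of continuity]\label{th:rough}
Let $d\geq4$ and $1\leq m,r<\infty$. The nonempty open set $\mc U\subset\mc F^r$ has the following property. Given positive sequences $\delta_n\to0$ and $\eps_n\to0$, a generic $f\in\mc U$ admits, for every integer $k\geq1$, some $n\geq k$ such that
\[
\vol\big\{a\in\mbb P:\ a+\delta_n\mathsf e\in\mbb P,\ \ \vol(\mbb A_a\sd\mbb A_{a+\delta_n\mathsf e})>k\eps_n\big\}>1-\frac1k .
\]
\end{theorem}

\section{Learning and Error Analysis}\label{sec:learning}
\subsection{Absence of a Convergence Rate for the Domain of Attraction}

\begin{theorem}[Arbitrarily slow estimation]\label{th:norate}
Let $d,m,r$ and $\mc U$ be as in Theorem \ref{th:rough}, and let $\eps_n\to0$ be any positive sequence.
\begin{enumerate}
\item Fix horizons $T_n$ and noise levels $\sigma_n$. For a generic $f\in\mc U$, every sequence of snapshot estimators satisfies
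\begin{equation}\label{eq:norate}
\limsup_{n\to\infty}\frac{\mathrm E_a\vol(\widehat{\mbb A}_n\sd\mbb A_a)}{\eps_n}=\infty
\qquad\text{for almost every }a\in\mbb P .
\end{equation}
\item Fix thresholds $\vartheta_n\to0$ in $(0,1)$. For a generic $f\in\mc U$ and every cost, \eqref{eq:norate} holds with $\widehat{\mbb A}_n$ replaced by $\{\zeta_a\geq\vartheta_n\}$.
\item Fix a sequence of estimators that use noise-free snapshots at predetermined $(x_i,t_i)$. Suppose that each is continuous on $\mbb X^n$ in the volume of the symmetric difference. Then \eqref{eq:norate} holds for a generic $f\in\mc U$.
\end{enumerate}
\end{theorem}

In (i), one family defeats all estimators, including those designed for it. With $m=1$, only one real number is unknown. One may take, for example, $\eps_n=1/\log\log n$, $T_n=2^n$ and $\sigma_n=2^{-n}$.

\begin{remark}[Kernel Zubov--Koopman estimation]
The estimate of \cite{tang} is $\{\widehat\zeta\geq\vartheta\}$. If the threshold is at least twice the uniform error of $\widehat\zeta$, this set is certified to lie in the DOA, because it is contained in $\{\zeta_a\geq\vartheta/2\}$. Part (ii) with $\vartheta_n=\mathrm e^{-n}$ covers all such thresholds that decay polynomially. Thus a polynomial rate for the Zubov function gives no rate for the set that it certifies.
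\end{remark}

\begin{remark}[On the quantifiers]
The sets $\{\zeta_a\geq\vartheta\}$ exhaust the DOA when $\omega(x)=|x|^2$, so the theorem is about rates and does not contradict consistency. The generic set depends on the prescribed sequences, and in (iii) on the estimators. In (i), ``almost every'' cannot be improved to ``every'', since a constant estimator can be exact at one parameter.
\end{remark}

\subsection{Recovery of the Rate by a Small Input}
Now let $d\geq1$ be arbitrary, and suppose that the parameter can be moved from $a\in\operatorname{int}\mbb P$ to $a+u$ during each sampling interval. This gives the system
\[
x_{j+1}=\Phi(x_j,u_j),\qquad\Phi(x,u)=S_{f_{a+u}}^{\Delta t}(x).
\]
Theorem \ref{th:control} uses only two facts: $\Phi$ is a $C^1$ map into $\mbb X$, and $\mbb O$ is a known open neighborhood of $0$ whose points converge to $0$ under zero input. Let $\mbb A^\rho$ be the set of states that can be driven asymptotically to $0$ with $|u_j|\leq\rho$. In particular, $\mbb A^0$ is the DOA.

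\begin{assumption}[Linearized controllability]\label{as:control}
Let $\Phi^k(x,\mathbf u)$ be the state reached from $x$ under $\mathbf u=(u_0,\dots,u_{k-1})$. For some $k$, the derivative $\partial_{\mathbf u}\Phi^k(x,0)$ has rank $d$ at every $x\in\mbb X\setminus\mbb O$.
\end{assumption}

Suppose that a regression of snapshots gives a map $\widehat\Phi$ with $|\widehat\Phi-\Phi|\leq\eps$ for $x\in\mbb X$ and $|u|\leq\rho$. Put $\mbb S(x,u)=\{y\in\mbb X:|y-\widehat\Phi(x,u)|\leq\eps\}$. Starting from $\mbb W_0^\pm=\mbb O$, iterate
\begin{equation}\label{eq:recursion}
\begin{aligned}
\mbb W_{j+1}^-&=\mbb W_j^-\cup\{x:\ \mbb S(x,u)\subset\mbb W_j^-\text{ for some }|u|\leq\rho\},\\
\mbb W_{j+1}^+&=\mbb W_j^+\cup\{x:\ \mbb S(x,u)\cap\mbb W_j^+\neq\emptyset\text{ for some }|u|\leq\rho\},
\end{aligned}
\end{equation}
and set $\widehat{\mbb A}^\pm=\bigcup_j\mbb W_j^\pm$. These sets depend only on $\widehat\Phi$, $\eps$, $\rho$ and $\mbb O$.

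\begin{theorem}[Error bound for the null-controllable set]\label{th:control}
Under Assumption \ref{as:control}, there are $\rho_0,c>0$ such that, for all small $\eps$ and all $\rho\in[c\eps,\rho_0-c\eps]$,
\begin{equation}\label{eq:sandwich}
\mbb A^{\rho-c\eps}\subset\widehat{\mbb A}^-\subset\mbb A^\rho\subset\widehat{\mbb A}^+\subset\mbb A^{\rho+c\eps}.
\end{equation}
Consequently, for almost every $\rho\in(0,\rho_0)$, we have $\vol(\widehat{\mbb A}^+\setminus\widehat{\mbb A}^-)=O(\eps)$ as $\eps\to0$, uniformly over the maps $\widehat\Phi$.
\end{theorem}

No hyperbolicity and no bound on settling times is assumed. The use of monotonicity in the input bound comes from Colonius and Kliemann \cite{ck}, who obtain qualitative continuity of control sets in this way. Given a bound on the $C^r$ norm of $\Phi$, local polynomial regression of $n$ uniformly sampled snapshots with a fixed noise level attains $\eps=O((\log n/n)^{r/(2r+d+m)})$ with probability tending to one \cite{stone}. Theorem \ref{th:control} transfers this rate to the set.

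\begin{proposition}[Generic controllability]\label{prop:generic}
For a generic $f\in\mc U$ and almost every $a$, Assumption \ref{as:control} holds with $k=2d$ for all sufficiently small $\Delta t>0$.
\end{proposition}

Theorems \ref{th:norate} and \ref{th:control} therefore apply to the same families and parameters. The prescribed rate fails at $\rho=0$ even when the family is known. A polynomial rate holds at almost every small $\rho>0$ even when it is unknown.

\section{Conclusions}\label{sec:conclusions}
With four or more states, smoothness and genericity do not give any convergence rate for the DOA, even after a null set of parameters is removed. A guarantee on misclassified volume needs a dynamical hypothesis or a different target. One such target is the null-controllable set of a small input.

The negative results have three limits. Genericity is in the sense of Baire within one open set of families. The lower bounds hold along subsequences of sample sizes. The construction does not cover three states, or the $C^\infty$ topology in the parameter, and we do not know whether Theorem \ref{th:norate} extends to those cases.

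\appendix
\section{Proofs for Propositions and Theorems}
\subsection{Proof of Lemma \ref{lem:flow}}
First omit the terms $\pi_i(a)$. The maps \eqref{eq:model} embed disjoint boxes with disjoint images and preserve orientation. Together they form an embedding isotopic to the inclusion. To see this, shrink each box toward its center and deform the map to its affine part. Then use the connectedness of $\mathrm{GL}^+(d-1)$ and of the space of configurations of finitely many points in $\mR^{d-1}$.

By isotopy extension \cite[Chapter 8]{hirsch}, a compactly supported time-dependent field realizes these maps during the time interval $1/4\leq\theta\leq1/2$. During $1/2\leq\theta\leq3/4$, translate the $i$-th image by $\pi_i(a)$ along $\eta_1$, for $1\leq i\leq N$. The images lie in disjoint slabs in $\eta'$, so these translations do not interfere. We obtain a smooth field $V(\theta,z,a)$ supported in $[1/4,3/4]\times\operatorname{int}\Sigma$, for a large ball $\Sigma$.

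Embed $(\mR/\mbb Z)\times\Sigma$ as a standard solid torus in $\operatorname{int}\mbb X\setminus\{0\}$, with the dynamics $\dot\theta=1$, $\dot z=V$. Identify $\Sigma$ with $\{\theta=0\}$. Let $\mbb T$ be the compact union, over all $a$, of the orbit segments of duration one that start in the boxes.

For $0<\theta<1/4$, the slice of $\mbb T$ lies in $\{\xi<3/2\}$. Hence there is a smooth arc that starts at $(2,0)\in\Sigma$ along $\partial_\theta$, leaves the torus without meeting $\mbb T$ again, and ends radially at the origin. By a partition of unity, choose $f^0$ equal to the torus field near $\mbb T$, equal to $-x$ near $0$ and $\partial\mbb X$, and positively tangent to the arc away from $0$. This proves (i) and (ii).

Let $\chi(\theta)$ have integral one and support in $(3/4,1)$. Let $\chi_*(z)$ be a cutoff equal to one near $F_*(\mbb Q_*)$ and zero near the other slabs. Let $\chi_0(z)$ be a cutoff equal to one near $0$. Then $b=\chi\chi_*\partial_\xi$ and $b_j=\chi\chi_0z_j\partial_{z_j}$ satisfy (iii) and (iv). \qed

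\subsection{Proof of Lemma \ref{lem:manifolds}}
We use maximum norms in this proof and the next. It is convenient to track slopes as well. For $p\in[-1,1]^{d-2}$, put $\widetilde F_i(z,p)=(F_i(z),p')$, where $(1,p')$ is parallel to $\mathrm DF_i(z)(1,p)$. Fix $\xi_0=\xi$. The equations $\widetilde F_{w_j}(z_j,p_j)=(z_{j-1},p_{j-1})$ say that the sequence is fixed by the substitution
\begin{equation}\label{eq:contraction}
\xi_j\leftarrow\xi_j+\Lambda^{-1}\big(\xi_{j-1}-F_{w_j}^\xi(z_j)\big),\qquad
(\eta_{j-1},p_{j-1})\leftarrow\widetilde F_{w_j}^{\eta,p}(z_j,p_j),\qquad j\geq1 .
\end{equation}
For the model, this map is affine and $\frac14$-Lipschitz in $\ell^\infty$. It sends the product of the boxes into its interior, with a uniform margin. For small $\mc U$ it is therefore a $\frac12$-contraction of that product. Its $z$-part does not involve $p$, which proves (i).

There are finitely many symbols, so the substitution is smooth with derivative bounds independent of $w$. By the implicit function theorem, the same holds for its fixed point as a function of $(\xi,a)$, and this function is close to that of the model.

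The substitution couples only neighboring indices. Thus two solutions that obey the same equations within distance $n$ of an index differ there by $O(2^{-n})$. This gives uniform continuity in $w$, and the derivative bounds upgrade it to $C^\infty$ continuity. Comparison with the constant sequence at the saddle gives the last claim of (ii). The slopes of the graphs $\gamma$ along an orbit satisfy the slope recursion, so the fixed point has $p_0=\partial_\xi\gamma_w$.

The same argument for forward orbits of $F_0$, with $\eta_0$ prescribed, gives (iii). In the model, $\varsigma=0$. \qed

\subsection{Proof of Lemma \ref{lem:flat}}
Let $\tau>0$ be a small constant. For a point and slope depending on $a$, let $J_1,J_2,J_3$ be the jets at $a_0$ of $\xi$, $\eta_1$ and $(\eta',p/\tau)$. Put $\ell=\beta/32$. Call a graph $(J_1,J_2)=\phi(J_3)$ over $\{|J_3|\leq2\}$ \emph{admissible} if $\phi$ is $\ell$-Lipschitz, $|\phi_1|\leq2$ and $|\phi_2|\leq\beta$.

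\emph{The initial graph.} At $\mu=0$, consider the equations
\begin{equation}\label{eq:contact}
h=0,\qquad\partial_\xi h+\partial_\eta h\,p=0 .
\end{equation}
For the model their solution is $\xi=c_*-p_1/2$, $\eta_1=-p_1^2/4$, and their Jacobian determinant in $(\xi,\eta_1)$ is $-2$. On jets, this solution is a graph within $O(\tau)$ of the constant $(c_*,0)$ in $C^1$. Fix $\tau$ small and then shrink $\mc U$. By the implicit function theorem, there is an admissible graph $\mbb G_0$ of jets that solve \eqref{eq:contact} to order $r$ and are based in $\operatorname{int}\mbb Q_*$.

\emph{Pulling back.} For $1\leq i\leq N$, the map $\widetilde F_i$ induces a map on the jets with $|J_1-c_i|\leq3/\Lambda$ and $|J_2|,|J_3|\leq2$. It has the form
\[
J\mapsto\big(\Lambda(J_1-c_i),\ J_2/4+\Pi_i,\ A_i(J_3)\big)+E(J).
\]
Here $\Pi_i$ is the jet of $\pi_i$, and $A_i$ is affine and $\frac1{16}$-Lipschitz with $|A_i|\leq9/8$. The term $E$ and its Lipschitz constant are bounded by a number $\epsilon$ that tends to zero as $\mc U$ shrinks, uniformly in $a_0$.

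Given an admissible $\phi$, use \eqref{eq:cover} to choose $i$ with $|\phi_2(0)-\Pi_i|\leq\beta/16$. Then $|\phi_2-\Pi_i|\leq\beta/8$ everywhere. A jet is mapped into the graph of $\phi$ exactly when
\[
J_1=c_i+\frac{\phi_1(A_i(J_3)+E_3)-E_1}{\Lambda},\qquad
J_2=4\big(\phi_2(A_i(J_3)+E_3)-\Pi_i-E_2\big).
\]
The right sides take values with $|J_1-c_i|\leq(2+\epsilon)/\Lambda$ and $|J_2|\leq\beta/2+4\epsilon$. They are $8\epsilon$-Lipschitz in $(J_1,J_2)$ and $(\ell/4+8\epsilon)$-Lipschitz in $J_3$. For small $\epsilon$, the contraction principle shows that the solutions form an admissible graph.

\emph{The tangency.} Iterating gives a word $w$ and compact graphs $\mbb G_j$ such that $\widetilde F_{w_j}$ maps $\mbb G_j$ into $\mbb G_{j-1}$. By compactness there is a backward orbit of jets through all the $\mbb G_j$. Represent it by Taylor polynomials $(z_j(a),p_j(a))$.

Their coefficients are bounded uniformly in $j$. For $a$ near $a_0$, they therefore lie in the domain of \eqref{eq:contraction} and solve its fixed-point equation up to $O(|a-a_0|^{r+1})$, uniformly in $j$. Since \eqref{eq:contraction} is a contraction, $\eta_0(a)$ and $p_0(a)$ agree with $\gamma_w$ and $\partial_\xi\gamma_w$ at $(\xi_0(a),a)$ up to the same order. By \eqref{eq:contact}, both $H_w$ and $\partial_\xi H_w$ are $O(|a-a_0|^{r+1})$ at $(\xi_0(a),a,0)$. The Jacobian in $(\xi,\mu)$ is invertible at $a_0$. Hence a smooth branch of exact solutions lies within $O(|a-a_0|^{r+1})$ of $(\xi_0(a),0)$. \qed

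\subsection{Proof of Proposition \ref{prop:jump}}
\emph{Step 1: a homoclinic tangency.}
Apply Lemma \ref{lem:sternberg} with $K=r+4$. Take $\mbb B$ inside the parameter ranges of that lemma and of Lemma \ref{lem:flat}. On a product box around the saddle we obtain coordinates, again written $(\xi,\eta)$, in which
\[
F_0(\xi,\eta)=(\Lambda_a\xi,D_a\eta),\qquad D_a\text{ diagonal},\qquad\Lambda_a^3\|D_a\|<1 .
\]
We keep the original orientation of the $\xi$-axis.

Replace all sufficiently late symbols of $w$ by zeros. By Lemma \ref{lem:manifolds} and the implicit function theorem, the new word has a branch of tangencies over $\mbb B$ whose $\mu$-component $\mu^1$ is as close to $\mu^0$ in $C^r$ as we wish. Fix this word.

The orbit of the tangency point converges to the saddle in both time directions, uniformly in $a$. Thus a fixed finite composition of return maps, passing once through the fold, sends a point $(\xi_c(a),0)$ to a point of $\{\xi=0\}$, both inside the linearizing box. Let $G(s,\eta,\nu,a)$ be the image of $(\xi_c(a)+s,\eta)$ under this composition when $\mu=\mu^1(a)+\nu$.

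The maps $F_0,\dots,F_N$ preserve the orientation of unstable curves, and $F_0$ preserves the sides of its stable manifold. So \eqref{eq:signs} gives, at $(s,\eta,\nu)=0$,
\begin{equation}\label{eq:fold}
G^\xi=\partial_sG^\xi=0,\qquad q_1(a):=\tfrac12\partial_s^2G^\xi>0,\qquad q_2(a):=\partial_\nu G^\xi>0 .
\end{equation}

\emph{Step 2: rescaling.}
Following $G$ by $l$ iterates of $F_0$ gives the map
\[
s'=\Lambda_a^lG^\xi-\xi_c,\qquad\eta'=D_a^lG^\eta .
\]
This formula describes the true dynamics whenever $G$ and $(\xi_c+s',\eta')$ lie in the linearizing box. By \eqref{eq:fold}, for large $l$ the equations $s'=s$ and $\partial_sG^\xi=0$ at $\eta=0$ have a solution $(s_l(a),\nu_l(a))$, which tends to zero in $C^{K-1}(\mbb B)$. Taylor's formula gives
\[
G^\xi(s,\eta,\nu,a)-G^\xi(s_l,0,\nu_l,a)=(s-s_l)^2P_1+(\nu-\nu_l)P_2+P_3\eta .
\]
The $P_i$ are fixed $C^{K-2}$ functions of $(s,\eta,\nu,s_l,\nu_l,a)$, with $P_1=q_1$ and $P_2=q_2$ when the first five arguments vanish. Substitute
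\[
s=s_l+\frac{\Lambda_a^{-l}X}{q_1},\qquad\eta=\Lambda_a^{-3l}Y,\qquad\nu=\nu_l+\frac{\Lambda_a^{-2l}M}{q_1q_2}.
\]
The return map becomes $R(X,Y)=(X',Y')$, with
\begin{equation}\label{eq:rescaled}
X'=\frac{P_1}{q_1}X^2+\frac{P_2}{q_2}M+q_1\Lambda_a^{-l}P_3Y,\qquad Y'=\Lambda_a^{3l}D_a^lG^\eta .
\end{equation}

From now on, $|Y|\leq10^{-3}$ and $|M-1/4|\leq10^{-4}$. Put $\mbb K=\{0\leq X\leq8\}$ and $\mbb K_0=\{0.1\leq X\leq0.4\}$, with this range of $Y$. Differentiation in $a$ multiplies the exponentially small factors only by powers of $l$. Hence $R\to(X^2+M,0)$ on $\mbb K$, in $C^{K-2}$ jointly in $(X,Y,M,a)$.

For large $l$, the equation $Y'=Y$ determines $Y$ as a function of $(X,M,a)$. Along this solution put $\psi=X'-X$, so that $\psi\to X^2-X+M$. Thus $\min_X\psi$ is strictly increasing in $M$ and vanishes at a unique $M^*(a)$. The implicit function theorem, applied to $\psi=\partial_X\psi=0$, gives $M^*\to1/4$ in $C^r$. Define
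\[
\mu^*=\mu^1+\nu_l+\frac{\Lambda_a^{-2l}M^*}{q_1q_2}.
\]
Then $\mu^*\to\mu^1$ in $C^r(\mbb B)$ as $l\to\infty$.

\emph{Step 3: for large $l$, every arc crossing $\{2\leq X\leq8\}$ meets the DOA.}
Choose $s_0>0$ so small that the following hold whenever $s,\eta,\nu,s_l,\nu_l$ have size at most $s_0$: the ratios $P_1/q_1$ and $P_2/q_2$ lie in $[0.9,1.1]$, and both $(\xi_c+s,\eta)$ and $G$ lie in the linearizing box.

First let $\nu=0$. In the original coordinates, the graph of $\gamma_{00\cdots}$ passes close to $(2,0)$ and so meets the DOA. Iterating backward gives a point $(\xi_\dagger,0)$ of the DOA inside the linearizing box, with $\xi_\dagger>0$. By \eqref{eq:fold}, for every large $j$ there is $s\in(0,s_0)$ with $\Lambda_a^jG^\xi(s,0,0,a)=\xi_\dagger$. Since $D_a^jG^\eta\to0$ and the DOA is open, $(\xi_c+s,0)$ lies in the DOA for large $j$.

By openness and the compactness of $\mbb B$, we may choose such a value $s=s_a$ from a finite subset of $(0,s_0)$, so that $(\xi_c+s_a,\eta)$ lies in the DOA for all $\eta$ and $\nu$ below a bound independent of $a$. For large $l$, the DOA therefore contains a whole slice $\{X=X_a\}$ with $X_a>8$, for every allowed $M$. On $2\leq X\leq X_a$, formula \eqref{eq:rescaled} gives
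\[
0.9X^2\leq X'\leq1.2X^2,\qquad|Y'|\leq10^{-3}.
\]

Suppose that an arc lies in $\{t\leq X\leq2t^2\}$ and joins its two faces, where $2\leq t\leq X_a$. If $X_a\leq2t^2$, the arc meets the slice. Otherwise its image runs from $X\leq t':=1.2t^2$ to $X\geq3.6t^4\geq2t'^2$. The image then contains an arc of the same kind for $t'$, and $t'<X_a$. Starting from $t=2$, we meet the slice after finitely many steps. The orbit that meets it has $2\leq X\leq X_a$ at each return, so it is a true orbit. This proves the claim.

Now fix $l$ so large that this claim holds, that $\mu^*$ is as close to $\mu^1$ as required, and that $R$ is within a small absolute constant $\epsilon$ of $(X^2+M,0)$ in $C^2(\mbb K)$.

The triples consisting of $a$, $M$ and a $1$-Lipschitz graph in $\mbb K$ over $[2,8]$ form a compact set. The measure of the set of $X$ at which the graph lies in the DOA is positive and lower semicontinuous on it. Hence there is $v_1>0$ such that
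\begin{equation}\label{eq:graphs}
\text{every such graph meets the DOA over a set of $X$ of measure at least $v_1$.}
\end{equation}

\emph{Step 4: trapping for $M<M^*(a)$.}
Let $X_*\approx1/2$ minimize $\psi$, and let $Y_*$ be the corresponding solution of $Y'=Y$. Then $R(X_*,Y_*)=(X_*+\psi_*,Y_*)$ with $\psi_*<0$. The compact set
\[
\mbb W=\{(X,Y)\in\mbb K:\ |Y-Y_*|\leq X_*-X\}
\]
contains $\mbb K_0$. For a point of $\mbb W$, put $u=X_*-X\geq0$. Then
\[
X_*-X'\geq|\psi_*|+(X+X_*-2\epsilon)u>2\epsilon u\geq|Y'-Y_*| .
\]
Also $X'>0.2$ and $|Y'|\leq\epsilon$. Hence $R(\mbb W)\subset\operatorname{int}\mbb W$. This inclusion persists for nearby vector fields. Orbits that enter $\mbb W$ therefore return to it forever and do not converge to the origin.

\emph{Step 5: passage for $M>M^*(a)$.}
Write $(X,Y)\preceq(\bar X,\bar Y)$ if $|\bar Y-Y|\leq\bar X-X$. On $\mbb K\cap\{X\geq0.1\}$, a displacement $(u,y)$ with $|y|\leq u$ is sent to a displacement $(u',y')$ with $u'\geq0.1u$ and $|y'|\leq2\epsilon u$. So $R$ preserves $\preceq$ there.

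Let $z\in\mbb K_0$, $z_j=R^j(z)=(X_j,Y_j)$ and $\Delta_j=X_{j+1}-X_j$. We have $\Delta_0\geq0.009$, hence $z_0\preceq z_1$. The orbit is therefore strictly increasing while it stays in $\mbb K$. It eventually leaves, because $\psi>0$ excludes fixed points.

We bound the derivative along the orbit independently of the passage time. Write
\[
z_{j+1}-z_j=\Delta_j(1,\bar p_j),\qquad\mathrm DR^j(z)(1,0)=\lambda_j(1,p_j),\qquad|p_j|,|\bar p_j|\leq1 .
\]
As long as $z_{j+1}\in\mbb K$, the chain rule and Taylor's formula give
\[
\frac{\lambda_{j+1}}{\lambda_j}(1,p_{j+1})=\mathrm DR(z_j)(1,p_j),\qquad
\frac{\Delta_{j+1}}{\Delta_j}(1,\bar p_{j+1})=\mathrm DR(z_j)(1,\bar p_j)+O(\Delta_j).
\]
Both ratios are at least $0.1$, and $\mathrm DR(z_j)$ acts on slopes with Lipschitz constant $O(\epsilon)\leq1/2$. Therefore, with an absolute constant $C$,
\[
|p_{j+1}-\bar p_{j+1}|\leq\tfrac12|p_j-\bar p_j|+C\Delta_j,\qquad
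\Big|\log\frac{\lambda_{j+1}}{\Delta_{j+1}}-\log\frac{\lambda_j}{\Delta_j}\Big|\leq C\big(|p_j-\bar p_j|+\Delta_j\big).
\]
Suppose that $z_0,\dots,z_J\in\mbb K$. Then $\sum_{j<J}\Delta_j\leq8$ and $\Delta_J\leq65$. The first inequality bounds $\sum_{j<J}|p_j-\bar p_j|$. The second then yields
\begin{equation}\label{eq:distortion}
0<\lambda_J\leq C_1,
\end{equation}
where $C_1$ is independent of $J$, $z$, $a$ and $M$.

Consider a segment $[0.1,0.4]\times\{Y\}$ in $\mbb K_0$, with left and right endpoints $z^-$ and $z^+$. The third iterate of $0.1$ under $X^2+1/4$ is about $0.351$, so $R^3(z^-)\preceq z^+$. Let $J$ be the last index with $X_J(z^-)\leq2$. If the first $J$ iterates of $z^+$ stayed in $\mbb K$, monotonicity would give $X_{J+3}(z^-)\leq8$. But $X_{J+1}(z^-)>2$ forces $X_{J+2}(z^-)>4$ and $X_{J+3}(z^-)>16$.

Hence the points of the segment whose first $J$ iterates stay in $\mbb K$ form a proper initial subsegment, and $X_J=8$ at its right end. Its image under $R^J$ contains a $1$-Lipschitz graph over $[2,8]$. By \eqref{eq:graphs} and \eqref{eq:distortion}, the original segment meets the DOA in length at least $v_1/C_1$.

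\emph{Step 6: conclusion.}
View $\mbb K_0$ as a subset of $\Sigma$. It depends on $a$ but not on $M$. Let $\mbb E_a$ be the set that it sweeps under the flow of $f_a$ during a fixed short time, before reaching the support of $b$. This is the image of a fixed compact cylinder under a $C^1$ embedding that depends continuously on $a$. So $\mbb E_a$ is continuous in measure, and the Jacobian of the embedding is bounded below.

Step 4 gives (i). Step 5 and Fubini's theorem give (ii). The constants $v$ and $\iota$ are uniform on the compact ball $\mbb B$. \qed

\subsection{Proof of Theorem \ref{th:rough}}
For $a$ and $a'=a+\delta_n\mathsf e$ in $\mbb P$, define
\[
\Gamma_n(f,a)=\vol\big(\mbb A(f_a)\cap\mbb D(f_{a'})\big)+\vol\big(\mbb D(f_a)\cap\mbb A(f_{a'})\big)\leq\vol(\mbb A_a\sd\mbb A_{a'}).
\]
Let $\mc G_k$ be the set of $f\in\mc U$ such that $\vol\{a:\Gamma_n(f,a)>k\eps_n\}>1-1/k$ for some $n\geq k$. By Fatou's lemma, $\Gamma_n$ is lower semicontinuous. A second application shows that $\mc G_k$ is open. It remains to prove that it is dense.

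Families that are $C^\infty$ in $(x,a)$ are dense, so start with one. By Lemma \ref{lem:flow}(iv) and the simplicity of the multipliers, the map from small $\kappa$ to the saddle multipliers of $f_a+\sum_j\kappa_jb_j$ is a local diffeomorphism for each $a$. Resonant tuples form a null set. By Fubini's theorem, after adding an arbitrarily small such term, we may assume that almost every $a_0$ is nonresonant.

Fix a smooth cutoff $\chi$ supported in the open unit ball of $\mR^m$. Choose it equal to one on a concentric ball containing a fraction $1-1/(4k)$ of the volume. For a ball $\mbb B$ with center $a_0$ and radius $t$, put $\chi_{\mbb B}(a)=\chi((a-a_0)/t)$, and call the corresponding inner ball its core.

Lemma \ref{lem:flat} gives $\|\chi_{\mbb B}\mu^0\|_{C^r}=O(t)$, with a constant depending on $a_0$. Given $\epsilon>0$, every sufficiently small ball around a nonresonant interior point therefore admits a function $\mu^*_{\mbb B}$ as in Proposition \ref{prop:jump} with $\|\chi_{\mbb B}\mu^*_{\mbb B}\|_{C^r}<\epsilon$. By Vitali's covering theorem, finitely many disjoint balls of this kind have cores of total measure greater than $1-1/(2k)$. Let $v$ and $\iota$ be the smallest of their constants, and put
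\[
\widetilde f_a=f_a+\sum_{\mbb B}\chi_{\mbb B}(a)\Big(\mu^*_{\mbb B}(a)+\delta_n^{r+1}\sin\frac{\pi a_1}{\delta_n}\Big)\,b .
\]
For large $n$, the coefficient of $b$ has $C^r$ norm below $2\epsilon$, and $\delta_n^{r+1}<\iota$. Since $b$ is fixed, $\widetilde f$ is as close to $f$ in $\mc F^r$ as we wish.

Suppose that $a$ and $a'$ lie in the same core and $a_1/\delta_n\notin\mbb Z$. The sine has opposite signs at $a$ and $a'$. For large $n$, Proposition \ref{prop:jump} then gives, uniformly in such $a$,
\[
\Gamma_n(\widetilde f,a)\geq v-\vol(\mbb E_a\sd\mbb E_{a'})\geq v/2>k\eps_n .
\]
For large $n$ these parameters have measure greater than $1-1/k$. Thus $\widetilde f\in\mc G_k$, and the theorem holds on $\bigcap_k\mc G_k$. \qed

\subsection{Proof of Theorem \ref{th:norate}}
Let $e_n(a)$ be the numerator in \eqref{eq:norate}, and put $a'=a+\delta_n\mathsf e$. In each case we choose $\delta_n\to0$, independently of $f$, so that for all large $n$ and all $a,a'\in\mbb P$ related in this way,
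\begin{equation}\label{eq:twopoint}
e_n(a)+e_n(a')\geq\tfrac12\vol(\mbb A_a\sd\mbb A_{a'})-\eps_n .
\end{equation}

We first show that this suffices. Let $f$ satisfy Theorem \ref{th:rough}, with indices $n_k$. Let $\mbb Y_k$ be the set where $e_{n_k}\geq(k/4-1/2)\eps_{n_k}$. For large $k$, outside a set of measure $1/k$, one of $a$ and $a+\delta_{n_k}\mathsf e$ lies in $\mbb Y_k$. Every cube $\mbb J\subset\mbb P$ therefore satisfies $\vol(\mbb Y_k\cap\mbb J)\geq\vol(\mbb J)/2-o(1)$. Hence $\limsup_k\mbb Y_k$ fills at least half of every cube. By the Lebesgue density theorem it has full measure, which gives \eqref{eq:norate}.

To prove \eqref{eq:twopoint}, let $L$ be a Lipschitz constant of $f$ in $x$ and in $a$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|S_{f_a}^t(x)-S_{f_{a'}}^t(x)|\leq\mathrm e^{Lt}\delta_n .
\end{equation}

(i) Take $\delta_n=\sigma_n\mathrm e^{-nT_n}/n$. For $n\geq L$, the conditional means of an observation under $a$ and $a'$ differ by at most $\sigma_n/n$. By the chain rule, the Kullback--Leibler divergence between the laws of the whole experiment is at most $1/(2n)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Now integrate
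\[
\vol(\widehat{\mbb A}_n\sd\mbb A_a)+\vol(\widehat{\mbb A}_n\sd\mbb A_{a'})\geq\vol(\mbb A_a\sd\mbb A_{a'})
\]
against the minimum of the two laws, as in Le Cam's two-point method. This gives \eqref{eq:twopoint} for every estimator.

(ii) Take $\delta_n=\vartheta_n^n$, and let $c_\omega>0$ be the minimum of $\omega$ on $\{|x|\geq r_0/2\}$. If $\zeta_a(x)\geq\vartheta_n$, the $f_a$-orbit of $x$ reaches $\{|x|\leq r_0/2\}$ by time $\log(1/\vartheta_n)/c_\omega$. Up to that time, the right side of \eqref{eq:gronwall} is at most $\vartheta_n^{n-L/c_\omega}$, which is below $r_0/2$ for large $n$. Hence $x\in\mbb A_a\cap\mbb A_{a'}$, and so $e_n(a)\geq\vol(\mbb A_a\setminus\mbb A_{a'})$. Exchanging $a$ and $a'$ and adding proves \eqref{eq:twopoint}.

(iii) Let $T_n\geq1$ bound the durations. By uniform continuity, choose $\sigma_n\in(0,1]$ so that moving each snapshot by at most $\sigma_n$ changes the estimate by volume at most $\eps_n$. With $\delta_n$ as in (i), \eqref{eq:gronwall} and the triangle inequality give \eqref{eq:twopoint}. \qed

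\subsection{Proof of Theorem \ref{th:control}}
Since $\Phi(x,u)\in\mbb S(x,u)$, induction in \eqref{eq:recursion} gives $\widehat{\mbb A}^-\subset\mbb A^\rho\subset\widehat{\mbb A}^+$.

Put $\|\mathbf u\|=\max_j|u_j|$. By compactness, $\partial_{\mathbf u}\Phi^k(x,0)$ has a right inverse $B_x$ of norm at most some $c_1/2$, for all $x\in\mbb X\setminus\mbb O$. Choose $\rho_0$ so that $\partial_{\mathbf u}\Phi^k(x,\mathbf u)$ differs from its value at zero by at most $1/c_1$ when $\|\mathbf u\|\leq\rho_0$.

Suppose that $x\notin\mbb O$, $|y-\Phi^k(x,\mathbf u)|\leq t$ and $\|\mathbf u\|+c_1t\leq\rho_0$. The map $z\mapsto z+y-\Phi^k(x,\mathbf u+B_xz)$ is a $\frac12$-contraction of $\{|z|\leq2t\}$. Its fixed point gives
\begin{equation}\label{eq:correct}
y=\Phi^k(x,\mathbf u')\quad\text{for some $\mathbf u'$ with }\|\mathbf u'-\mathbf u\|\leq c_1t .
\end{equation}

Let $L\geq1$ be a Lipschitz constant of $\Phi$ in $x$. Put $c_2=2kL^k$ and $c=c_1c_2L^k$. A sequence with $x_{j+1}\in\mbb S(x_j,u_j)$ makes an error of at most $2\eps$ per step. After a block of $k$ steps, it is within $c_2\eps$ of the true trajectory with the same initial state and inputs.

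\emph{Outer inclusion.} A point of $\widehat{\mbb A}^+$ starts such a sequence that reaches $\mbb O$ with $|u_j|\leq\rho$. Continue it by the true dynamics with zero input, so that it converges to $0$. On every block that starts outside $\mbb O$, use \eqref{eq:correct} to join the two ends by a true trajectory with inputs bounded by $\rho+c\eps$. Some block starts in $\mbb O$, so the point lies in $\mbb A^{\rho+c\eps}$.

\emph{Inner inclusion.} Let $\bar x_j\to0$ be a true trajectory with inputs bounded by $\rho-c\eps$. Start at $x_0=\bar x_0$, and let an adversary choose each $x_{j+1}\in\mbb S(x_j,u_j)$. Suppose that $|x_{ik}-\bar x_{ik}|\leq c_2\eps$ and $x_{ik}\notin\mbb O$. The reference inputs would take $x_{ik}$ to within $L^kc_2\eps$ of $\bar x_{(i+1)k}$. By \eqref{eq:correct}, some block of inputs bounded by $\rho$ takes it exactly there. Applying this block ensures $|x_{(i+1)k}-\bar x_{(i+1)k}|\leq c_2\eps$, whatever the adversary does.

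For small $\eps$, this strategy reaches $\mbb O$ within a number of steps independent of the adversary. Induction on that number gives $x_0\in\widehat{\mbb A}^-$, which completes \eqref{eq:sandwich}.

Finally, $\rho\mapsto\vol(\mbb A^\rho)$ is nondecreasing and so has a finite derivative almost everywhere. At each such $\rho$, the set $\mbb A^{\rho+c\eps}\setminus\mbb A^{\rho-c\eps}$, which contains $\widehat{\mbb A}^+\setminus\widehat{\mbb A}^-$, has volume $O(\eps)$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}
Put $g_0=\partial_{a_1}f_a$ and $g_{j+1}=\mathrm Dg_j\,f_a-\mathrm Df_a\,g_j$. Call $a$ \emph{good} if $g_0(x),\dots,g_{2d-1}(x)$ span $\mR^d$ at every $x\in\mbb X\setminus\mbb O$. This is an open condition on $(f,a)$. Hence the measure of the good set is lower semicontinuous in $f$. To show that it is generically full, it suffices to show that it is full for a dense set of families.

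Failure of the span condition is an algebraic condition on the Taylor coefficients of $f$ in $(x,a)$ up to order $2d$. It has codimension at least $d+1$, for the following reasons.
\begin{itemize}
\item Where $f_a(x)\neq0$, flow-box coordinates give $g_j=\partial_1^jg_0$. These $2d$ vectors vary freely, and $d\times2d$ matrices of rank below $d$ have codimension $d+1$.
\item The equation $f_a(x)=0$ has codimension $d$. There $g_j=(-\mathrm Df_a)^jg_0$, and $\det(g_0,\dots,g_{d-1})=0$ is a further nontrivial equation.
\end{itemize}
Apply Thom's jet transversality theorem \cite[Chapter 3]{hirsch} to the strata of this algebraic set, and cut off the perturbation near the origin. For a dense set of $C^\infty$ families, the failing pairs $(x,a)$ with $x\notin\mbb O$ lie in finitely many submanifolds of dimension at most $m-1$. Their projection to $\mbb P$ is null.

Let $a$ be good and interior, and put $y(t)=(\mathrm DS_{f_a}^t(x))^{-1}g_0(S_{f_a}^t(x))$. Then $y^{(j)}(0)=g_j(x)$. At $\mathbf u=0$, the derivative of $\Phi^{2d}$ in the first component of $u_j$ is
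\[
\mathrm DS_{f_a}^{2d\Delta t}(x)\,y_j,\qquad y_j=\int_{j\Delta t}^{(j+1)\Delta t}y(t)\,\mathrm dt .
\]
As $\Delta t\to0$, the $j$-th forward difference of $y_0,y_1,\dots$, divided by $\Delta t^{j+1}$, converges to $g_j(x)$ uniformly in $x$. For small $\Delta t$, the vectors $y_0,\dots,y_{2d-1}$ therefore span $\mR^d$ throughout the compact set $\mbb X\setminus\mbb O$. \qed

\begin{thebibliography}{99}\small
\bibitem{zubov} V. I. Zubov, \emph{Methods of A. M. Lyapunov and Their Application}, Noordhoff, 1964.
\bibitem{jonespeet} M. Jones and M. M. Peet, Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems, \emph{IEEE Conf. Decision and Control}, 2021.
\bibitem{liupinn} J. Liu, Y. Meng, M. Fitzsimmons and R. Zhou, Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification, \emph{Automatica}, 2025.
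\bibitem{meng} Y. Meng, R. Zhou and J. Liu, Learning regions of attraction in unknown dynamical systems via Zubov--Koopman lifting: regularities and convergence, \emph{IEEE Trans. Automat. Control}, 2025.
\bibitem{khj} M. Korda, D. Henrion and C. N. Jones, Inner approximations of the region of attraction for polynomial dynamical systems, arXiv:1210.3184, 2012.
\bibitem{tang} W. Tang, Data-driven domain of attraction estimation via convergent Koopman--Zubov approximation, arXiv:2608.01018, 2026.
\bibitem{gmoy} C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke, Final state sensitivity: an obstruction to predictability, \emph{Phys. Lett. A} 99, 1983.
\bibitem{gracazhong} D. S. Gra\c{c}a and N. Zhong, Robust non-computability of dynamical systems and computability of robust dynamical systems, \emph{Log. Methods Comput. Sci.} 20, 2024.
\bibitem{devroye} L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 4, 1982.
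\bibitem{liureach} J. Liu, I. Tabbara, H. Sibai and E. Mallada, On the limits of sampling-based reachability: geometry, dynamics, and sample complexity, arXiv:2607.18606, 2026.
\bibitem{boulle} N. Boull\'e, M. J. Colbrook and G. Conradie, Convergent methods for Koopman operators on reproducing kernel Hilbert spaces, arXiv:2506.15782, 2025.
\bibitem{newhouse} S. E. Newhouse, The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms, \emph{Publ. Math. IH\'ES} 50, 1979.
\bibitem{berger16} P. Berger, Generic family with robustly infinitely many sinks, \emph{Invent. Math.} 205, 2016; correction, 2019.
\bibitem{berger17} P. Berger, Emergence and non-typicality of the finiteness of the attractors in many topologies, \emph{Proc. Steklov Inst. Math.} 297, 2017.
\bibitem{bd} C. Bonatti and L. J. D\'iaz, Persistent nonhyperbolic transitive diffeomorphisms, \emph{Ann. of Math.} 143, 1996.
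\bibitem{bcp} P. Berger, S. Crovisier and E. Pujals, Iterated functions systems, blenders, and parablenders, in \emph{Recent Developments in Fractals and Related Fields}, Birkh\"auser, 2017.
\bibitem{br} P. G. Barrientos and A. Raibekas, Robust degenerate unfoldings of cycles and tangencies, \emph{J. Dynam. Differential Equations} 33, 2021.
\bibitem{pt} J. Palis and F. Takens, \emph{Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations}, Cambridge University Press, 1993.
\bibitem{noy} H. E. Nusse, E. Ott and J. A. Yorke, Saddle-node bifurcations on fractal basin boundaries, \emph{Phys. Rev. Lett.} 75, 1995.
\bibitem{iy} Yu. S. Ilyashenko and S. Yu. Yakovenko, Finitely-smooth normal forms of local families of diffeomorphisms and vector fields, \emph{Russian Math. Surveys} 46(1), 1991.
\bibitem{ck} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.
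\bibitem{stone} C. J. Stone, Optimal global rates of convergence for nonparametric regression, \emph{Ann. Statist.} 10, 1982.
\bibitem{hirsch} M. W. Hirsch, \emph{Differential Topology}, Springer, 1976.
\end{thebibliography}

\end{document}
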